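# Compensating Subsidies for Variational Treatment Allocation in Sequential Network Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Treatments in a logit network game can be targeted by replacing the stationary Gibbs distribution with its mean field approximation. Existing guarantees for this method require weak interactions. We ask how much extra help the approximating planner needs to match the exact optimum when actions are complements of any strength. Without help, her regret can be proportional to the population size $N$, even on a dense network. On every dense network, a uniform subsidy of order $(\log N/N)^{3/4}$ removes the regret entirely. When treatments spill over to enough neighbors, about $N^{1/4}$ extra random treatments do the same. These exponents cannot be improved. On a general network with link weights of order $A_N$, a subsidy of order $A_N^{2/3}\log(e/A_N)$ suffices, and the comparison between exact and approximate adoption probabilities holds agent by agent.

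## 1 Introduction

A planner who promotes a product through a social network would like to find tipping points, where a few treatments change the behavior of many people. These are also the points at which her model is hardest to evaluate. An approximation that is accurate for most allocations may fail at the one she chooses.

Kitagawa and Wang (2023) study this targeting problem in a sequential logit game. They replace the stationary distribution of actions with the closest product distribution and maximize the resulting adoption count. Their guarantees assume Dobrushin's condition, which keeps the game away from tipping points. Yet their method also performs well in simulations calibrated to a village that violates the condition.

We show that ordinary regret bounds cannot extend to strong interactions. On a network of two complete villages, the variational planner can lose a fixed share of the population. We therefore measure the error in units of the policy. How large a subsidy, or how many more treatments, makes the variational allocation as good as the exact optimum?

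Write $W(D,s)$ for expected adoption under allocation $D$ when every adopter receives a subsidy $s$. Let $\tilde D_s$ be the allocation that the variational planner chooses at subsidy $s$. For complementarities of any bounded strength, we prove that

$$W(\tilde D_{s_N},\,2s_N)\ \ge\ \max_D W(D,0)$$

for a small margin $s_N$. The paper has three main results.

First, if link weights are of order $A_N$, a margin of order $A_N^{2/3}\log(e/A_N)$ suffices, whatever the size and shape of the network. This follows from a stronger statement: each agent's mean field adoption probability lies between her exact probabilities at subsidies $-s_N$ and $s_N$.

Second, on dense networks, where $A_N=1/N$, a margin of order $(\log N/N)^{3/4}$ suffices. Under a condition on treatment spillovers, the subsidy can be replaced by $O(N^{1/4}\log^{3/4}N)$ extra treatments assigned at random.

Third, the exponent $3/4$ is sharp. A subsidy of $cN^{-3/4}$, or $cN^{1/4}$ extra treatments, can leave a regret of order $N^{3/4}$.

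The dense case is thus settled up to a logarithm. At intermediate densities the best exponent lies between $2/3$ and $3/4$, and we do not determine it.

### 1.1 Literature Review

Mean field methods for targeting in Ising models were proposed by Lynn and Lee (2016). Chen and Mossel (2024) study the complexity of exact targeting on bounded-degree graphs. Bhattacharya and Sen (2024) justify mean field estimates of causal effects under weak interactions, and Bhattacharya and Sen (2025) study computational barriers and algorithms under strong ones. Measuring a loss by the extra resources that offset it follows Bulow and Klemperer (1996) and, for seeding, Akbarpour, Malladi, and Saberi (2025).

A large literature bounds the mean field error $\mathcal E$ in the log partition function (Chatterjee and Dembo, 2016; Basak and Mukherjee, 2017; Jain, Koehler, and Risteski, 2019; Eldan, 2020; Augeri, 2021). By convexity, exact welfare at subsidy $s$ is at least variational welfare at zero minus $\mathcal E/s$. The direct effect of the subsidy, of order $Ns$, covers this loss once $s$ is of order $\sqrt{\mathcal E/N}$. Augeri's bound $\mathcal E=O(NA_N^{1/2})$ thus gives a margin of order $A_N^{1/4}$. Even $\mathcal E=O(NA_N)$ would give only $A_N^{1/2}$, and only for total adoption. Both of our exponents exceed $1/2$.

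The closest results on adoption probabilities restrict the external fields or the graph. Thompson (1971) bounds the magnetization by its mean field value when the fields, in the $\pm1$ coding, are nonnegative. For positive fields, Brennecke and von Soosten (2021) show that the exact means nearly solve the mean field equations, with an error that grows as the smallest field vanishes. Deb and Mukherjee (2023) treat approximately regular graphs with a common field. Biskup and Chayes (2003) and Biskup, Chayes, and Crawford (2006) show that the magnetization of a reflection positive lattice model nearly optimizes the mean field objective. Targeting produces unequal fields of both signs on irregular graphs, which these results do not cover.

Our proofs use the correlation inequality of Fortuin, Kasteleyn, and Ginibre (1971), the lattice argument of Topkis (1978), and conditional mean identities as in Chatterjee (2007). The dense case adapts an observation of Glaeser (1963): nonnegativity lets one bound an odd derivative by the even derivatives on either side of it.

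## 2 Model

### 2.1 Setup

There are $N\ge2$ agents with actions $y_i\in\{0,1\}$. A treatment allocation $D=(d_1,\dots,d_N)\in\{0,1\}^N$ determines intercepts $\alpha=(\alpha_i)$ and a symmetric matrix $B=(\beta_{ij})$ with zero diagonal. A subsidy $s\in\mathbb R$ is added to every intercept, so agent $i$ gains $\alpha_i+s+\sum_j\beta_{ij}y_j$ from adopting.

The leading case is the specification of Kitagawa and Wang (2023). With adjacency matrix $G$, covariates $X_i\ge0$, and bounded symmetric weights $m_{ij}\ge0$, it reads

$$\alpha_i=\theta_0+\theta_1d_i+X_i'(\theta_2+\theta_3d_i)+A_N\theta_4\sum_jG_{ij}m_{ij}d_j,\qquad \beta_{ij}=A_NG_{ij}m_{ij}(\theta_5+\theta_6d_id_j).\tag{1}$$

Our theorems use only the following assumption.

**Assumption 1 (Bounded Complementarities).** There are $L\ge1$ and $A_N\in(0,1]$ such that, for every allocation and all $i,j$,

$$|\alpha_i|\le L,\qquad 0\le\beta_{ij}\le LA_N,\qquad \sum_j\beta_{ij}\le L.$$

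We call the network *dense* if $A_N=1/N$. Dobrushin's condition would require $\sum_j\beta_{ij}<4$, whereas $L$ here is arbitrary.

### 2.2 Stationary Distribution and Mean Field Method

Agents revise their actions one at a time, subject to logit shocks. With $h=\alpha+s\mathbf 1$, the stationary distribution is

$$P_h(y)=\exp\big(h'y+\tfrac12y'By-F(h)\big),$$

where $F(h)$ normalizes (Nakajima, 2007; Mele, 2017). Let $\mu(D,s)$ be its mean, and let $W(D,s)=\sum_i\mu_i(D,s)$.

The product distribution closest to $P_h$ in Kullback–Leibler divergence has a mean that maximizes

$$\mathcal A_h(\nu)=h'\nu+\tfrac12\nu'B\nu+\sum_iH(\nu_i),\qquad \nu\in[0,1]^N,$$

where $H$ is the entropy. Let $\tilde\mu(D,s)$ be a global maximizer, with ties broken arbitrarily, and let $\tilde W(D,s)=\sum_i\tilde\mu_i(D,s)$. Every maximizer is interior and solves $\nu=\Lambda(h+B\nu)$, where $\Lambda$ is the logistic function.

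## 3 Treatment Allocation

The planner chooses from a feasible set $\mathcal D$, for example the allocations with at most $\kappa$ treated agents. The variational rule at subsidy $s$ is $\tilde D_s\in\arg\max_{D\in\mathcal D}\tilde W(D,s)$.

### 3.1 Welfare Approximation

**Theorem 3.1 (Agent-by-Agent Bound).** *Under Assumption 1 there is a constant $C$, depending only on $L$, with the following property. Let $s_N=\min\{L,\ CA_N^{2/3}\log(e/A_N)\}$. For every allocation $D$, every $|t|\le L$, and every agent $i$,*

$$\mu_i(D,t-s_N)\ \le\ \tilde\mu_i(D,t)\ \le\ \mu_i(D,t+s_N).$$

The proof is in Appendix A.2. The inequalities have no additive error. They apply to any welfare criterion that increases in the adoption probabilities, including that of the worst-off agent.

The obstacle is that $P_h$ may mix low and high adoption states, so that neighbors' actions have large variance. We perturb the Gibbs variational problem in two ways: the subsidy varies slightly across agents, and correlations are weakened wherever adoption falls short of its mean field value. The optimality conditions then bound the variances well enough to rule out any shortfall.

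**Theorem 3.2 (Dense Networks).** *Under Assumption 1 with $A_N=1/N$ there is a constant $C$, depending only on $L$, with the following property. Let $s_N=\min\{L,\ C(\log N/N)^{3/4}\}$. For every allocation $D$ and every $|t|\le L$,*

$$W(D,t-s_N)\ \le\ \tilde W(D,t)\ \le\ W(D,t+s_N).$$

The proof is in Appendix A.3. To see where the exponent comes from, consider a complete network at its critical point. The adoption rate fluctuates on the scale $N^{-1/4}$, and a subsidy $s$ moves it by about $s^{1/3}$. These balance at $s=N^{-3/4}$. A cubic term in $\mathcal A_h$ could create a larger bias. The proof shows that at a *global* maximizer the cubic term is small in every direction in which fluctuations are large.

**Remark 3.1.** If $\sum_j\beta_{ij}\le\bar L<4$ for all $i$, Theorem 3.1 holds with a margin of order $A_N/(4-\bar L)$; see the end of Appendix A.2.

**Remark 3.2.** We do not use the transportation inequality in Lemma 3.2 of Kitagawa and Wang (2023), because its constant must grow with $N$. Take $\alpha=0$, $B=0$, and let $Q$ have independent coordinates with mean $1/2+\varepsilon$. The means differ by $N\varepsilon$ in total, while $\mathbb{KL}(Q\Vert P)\le4N\varepsilon^2$. So the constant is at least $\sqrt N/2$. On sparse networks the welfare approximation error can indeed be of order $N$. For disjoint pairs with $\alpha_i=0$ and $\beta_{ij}=1$, the exact adoption probability is about $0.650$ and the variational one is about $0.659$.

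### 3.2 Theoretical Analysis

**Theorem 3.3 (Compensating Subsidy).** *Let $s_N$ be as in Theorem 3.1, or as in Theorem 3.2 if the network is dense. For every feasible set $\mathcal D$,*

$$W(\tilde D_0,s_N)\ge\max_{D\in\mathcal D}W(D,-s_N)\qquad\text{and}\qquad W(\tilde D_{s_N},2s_N)\ge\max_{D\in\mathcal D}W(D,0).$$

*Proof.* For $t\in\{0,s_N\}$ and $D\in\mathcal D$,

$$W(\tilde D_t,t+s_N)\ge\tilde W(\tilde D_t,t)\ge\tilde W(D,t)\ge W(D,t-s_N).\qquad\square$$

On a dense network the whole subsidy costs $O(N^{1/4}\log^{3/4}N)$ in units of utility. It can also be delivered through treatments.

**Corollary 3.1 (A Few More Treatments).** *Consider specification (1) under Assumption 1, with $A_N=1/N$, $\theta_1,\theta_3,\theta_6\ge0$, $\theta_4>0$, and capacity $\kappa$. Suppose that, for a fixed $c>0$, every agent $i$ has at least $\kappa+cN$ neighbors $j$ with $m_{ij}\ge c$. Take $s_N$ from Theorem 3.2. Form $D^+$ from $\tilde D_{s_N}$ by treating*

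$$k=\lceil4Ns_N/(c^2\theta_4)\rceil=O(N^{1/4}\log^{3/4}N)$$

*further agents, drawn uniformly from the untreated. For large $N$, with probability at least $1-Ne^{-c^2k/2}$,*

$$W(D^+,0)\ge\max_{D\in\mathcal D}W(D,0).$$

The proof is in Appendix A.4. No subsidy is paid in this corollary. The planner uses $s_N$ only in her calculations.

### 3.3 Implementation

The theorems concern global maximizers of $\mathcal A_h$, and fixed-point iteration may miss them under strong interactions. However, $\mathcal A_h$ is supermodular, so it can be maximized to any additive accuracy $\varepsilon$ in time polynomial in $N$ and $1/\varepsilon$ (Bach, 2019). Lemma A.1(d) shows that this error costs at most $\varepsilon/s$ adopters if the margin is widened by $s$.

The search over allocations remains combinatorial, but any guarantee for it transfers to true welfare. If a greedy or other rule attains a fraction $\rho$ of $\max_D\tilde W(D,s_N)$, then with subsidy $2s_N$ it attains at least the fraction $\rho$ of $\max_DW(D,0)$.

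## 4 Examples and Lower Bounds

A *village* with parameters $(n,\beta,\gamma)$ is a complete network of $n$ agents with

$$\beta_{ij}=\frac{\beta}{n-1},\qquad \alpha_i=-\frac\beta2+\frac{\gamma+k}{n-1},$$

where $k$ is the number of its treated members. Two unlinked villages of comparable size and equal $\beta$ form a dense network. They fit specification (1) with village-level covariates.

**Proposition 4.1 (Linear Regret without Compensation).** *For every $\beta>4$ there are $c>0$ and two-village networks with $N\to\infty$ and $\kappa=1$ such that*

$$W(\tilde D_0,0)\le\max_DW(D,0)-cN.$$

**Proposition 4.2 (Sharpness).** *Let $\beta=4$. There is $c>0$ such that the following hold.*

*(a) There are two-village networks with $N\to\infty$ and $\kappa$ of order $N^{1/4}$ such that, whenever $|s|,|t|\le cN^{-3/4}$,*

$$W(\tilde D_t,s)\le\max_DW(D,0)-cN^{3/4}.$$

*The same bound holds if the subsidy $s$ is replaced by at most $cN^{1/4}$ extra treatments, however assigned.*

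*(b) In an untreated village with $\gamma=0$ and large $n$, $\tilde\mu_i(0,t)>\mu_i(0,2t)$ at $t=cn^{-3/4}$.*

The proofs are in Appendix A.5. Part (a) shows that the exponents in Theorem 3.2 and Corollary 3.1 are optimal. Part (b), applied to disjoint villages of size about $1/A_N$, shows that the exponent in Theorem 3.1 cannot exceed $3/4$.

## 5 Conclusion

Under strong complementarities the variational planner can lose many adopters, but a small change in the policy recovers them. On dense networks, the necessary and sufficient subsidy has order $N^{-3/4}$, up to a logarithm.

We leave open whether the exponent $3/4$ holds at all densities, and whether the logarithms are needed. Our constants grow quickly with $L$, so the results give rates rather than numerical guarantees for villages of low degree. The proofs also rely on complementarity, and we make no claim about strategic substitutes.

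## Appendix A. Main results

Fix an allocation. Write $A=A_N$, and write $\mu(h)=\nabla F(h)$ for the mean of $P_h$. The function $F$ is convex, and the Gibbs variational principle gives $F(h)\ge\mathcal A_h(\nu)$ for all $\nu$. Vector inequalities are coordinatewise. The letter $C$ denotes positive constants that depend only on $L$.

Replacing $y$ by $\mathbf1-y$ changes $h$ to $-h-B\mathbf1$, leaves $B$ unchanged, and exchanges the two inequalities in each of Theorems 3.1 and 3.2. It therefore suffices to take $|h_i|\le3L$ and a maximizer $x$ of $\mathcal A_h$, and to prove

$$\mu(h+s_N\mathbf1)\ge x\quad\text{(Theorem 3.1)},\qquad \mathbf1'\mu(h+s_N\mathbf1)\ge\mathbf1'x\quad\text{(Theorem 3.2)}.$$

Since $x=\Lambda(h+Bx)$, both $x_j$ and $1-x_j$ are at least $1/C_0$, where $C_0=1+e^{4L}$. If $s_N=L$, both claims hold because every conditional adoption probability is at least $\Lambda(h_j+L)\ge x_j$.

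### A.1 Preliminary Lemmas

Under a Gibbs distribution with field $h$ and interaction matrix $B$, put $\zeta=h+By$ and $\hat y=\Lambda(\zeta)$. Thus $\hat y_j=\mathbb E[y_j\mid y_{-j}]$. Let $\partial_jf$ be the change in $f$ when $y_j$ goes from $0$ to $1$. Conditioning on $y_{-j}$ gives

$$\mathbb E[(y_j-\hat y_j)f]=\mathbb E[\hat y_j(1-\hat y_j)\,\partial_jf].\tag{2}$$

**Lemma A.1.** *Let $B$ be symmetric and nonnegative with zero diagonal, and let $h$ be arbitrary.*

*(a) Increasing functions have nonnegative covariance under $P_h$. Hence adding an increasing function to the exponent of $P_h$ raises every mean.*

*(b) Let $\Gamma$ be the covariance matrix of $P_h$, let $b\ge0$, and put $\Delta=\Gamma b$. Then $0\le4\Delta\le B\Delta+b$.*

*(c) Let $x$ maximize $\mathcal A_h$, and put $v=(x-\nu)_+$ and $p=(\nu-x)_+$. Then $\mathcal A_h(\nu+v)\ge\mathcal A_h(\nu)+v'Bp$.*

*(d) Let $\mathcal A_h(\nu)\ge\max\mathcal A_h-\varepsilon$, and let $x^\pm$ maximize $\mathcal A_{h\pm s\mathbf1}$ for some $s>0$. Then $\mathbf1'(\nu-x^+)_+\le\varepsilon/s$ and $\mathbf1'(x^--\nu)_+\le\varepsilon/s$.*

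*Proof.* Part (a) is the inequality of Fortuin, Kasteleyn, and Ginibre (1971).

For (b), the function $\zeta_j/4-\hat y_j$ is increasing in $y$. By (2) and (a),

$$\Delta_j\le\operatorname{Cov}(\hat y_j,b'y)+b_j/4\le\tfrac14\operatorname{Cov}(\zeta_j,b'y)+b_j/4=\tfrac14(B\Delta+b)_j.$$

For (c), expanding the quadratic form gives, for any $\nu$ and $x$,

$$\mathcal A_h(\nu\vee x)+\mathcal A_h(\nu\wedge x)=\mathcal A_h(\nu)+\mathcal A_h(x)+v'Bp.$$

Now use $\mathcal A_h(\nu\wedge x)\le\mathcal A_h(x)$.

For (d), the same identity gives $\mathcal A_h(\nu\vee x^+)\ge\mathcal A_h(x^+)-\varepsilon$. Optimality of $x^+$ then yields $s\mathbf1'(\nu-x^+)_+\le\varepsilon$. The other bound is symmetric. $\square$

The next lemma uses random conditioning, in the spirit of Jain, Koehler, and Risteski (2019). We need it only as a tool.

**Lemma A.2.** *If $0\le\beta_{ij}\le L/N$, then for every $h$,*

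$$F(h)\le\mathbb E_{P_h}\mathcal A_h(\hat y)+C\log N.$$

*Proof.* Order the agents uniformly at random. If agent $j$ has $k\ge1$ predecessors, set

$$\bar\zeta_j=h_j+\frac{N-1}k\sum_{l\text{ before }j}\beta_{jl}y_l.$$

Set $\bar\zeta_j=h_j$ for the first agent. Given $y$, $j$, and $k\ge1$, the estimate $\bar\zeta_j$ has mean $\zeta_j$ and variance at most $L^2/k$. For the first agent, $|\bar\zeta_j-\zeta_j|\le L$.

Let $\psi(u)=\log(1+e^u)$. For each order, $\prod_j\exp(y_j\bar\zeta_j-\psi(\bar\zeta_j))$ is a probability distribution in $y$, and cross-entropy bounds entropy from above. Average over orders and use $0\le\psi'\le1$ and $\psi''\le1/4$. This gives

$$H(P_h)\le\sum_j\mathbb E[\psi(\zeta_j)-y_j\zeta_j]+L+\sum_{k=1}^{N-1}\frac{L^2}{8k}\le\sum_j\mathbb EH(\hat y_j)+C\log N.$$

The last step uses $\mathbb E[y_j\zeta_j]=\mathbb E[\hat y_j\zeta_j]$.

By (2), $\mathbb Ey=\mathbb E\hat y$ and $\mathbb E(y-\hat y)'By=0$. Also by (2), $\mathbb E(y-\hat y)'B\hat y\le\sum_{j,l}\beta_{jl}^2/16\le L^2/16$. Hence $\mathbb Ey'By\le\mathbb E\hat y'B\hat y+L^2/16$. Substitute these bounds into $F(h)=\mathbb E[h'y+\frac12y'By]+H(P_h)$. $\square$

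### A.2 Proof of Theorem 3.1

Let $\ell=\log(e/A)$ and $\delta=MA^{2/3}$, where $M\ge1$ will depend only on $L$. Take the constant in the theorem to be $5LM$. If $s_N<L$, then $\delta\le1$ and $s_N\ge5\delta\ell$. So it suffices to prove $\mu(h+5\delta\ell\mathbf1)\ge x$ when $\delta\le1$.

Define $g$ on $[-1,1]$ and $r$ on $[0,1]$ by

$$g(0)=0,\quad g'(0)=4\delta\ell,\quad g''(z)=\frac{\delta}{\delta+|z|},\qquad r(\lambda)=\delta\log(1+\lambda/\delta).$$

Since $\log(1+1/\delta)\le\ell$, we have $3\delta\ell\le g'\le5\delta\ell$ and $0\le r\le\delta\ell$.

Let $Q$ be a distribution on $\{0,1\}^N$ with mean $\nu$ and covariance matrix $\Gamma$. Let $I(Q)=\sum_jH(\nu_j)-H(Q)$, which is the divergence of $Q$ from the product of its marginals. For $\lambda\in[0,1]^N$, let $B^\lambda$ have entries $(1-\lambda_j)(1-\lambda_l)\beta_{jl}$. Define

$$J(Q,\lambda)=\mathcal A_h(\nu)+\tfrac12\operatorname{tr}(B^\lambda\Gamma)-I(Q)+\sum_j\big[g(\nu_j-x_j)+r(\lambda_j)(x_j-\nu_j)_+\big].$$

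This function is continuous on a compact set. Fix a maximizer $(Q,\lambda)$, and put

$$v=(x-\nu)_+,\qquad p=(\nu-x)_+,\qquad S=\{j:v_j>0\},\qquad c_j=\sum_l\beta_{jl}\Gamma_{jl}.$$

We will show that $v=0$.

**Step 1: $Q$ is a Gibbs distribution.** Hold $S$ and $\lambda$ fixed, and replace $(x_j-\nu_j)_+$ by $(x_j-\nu_j)\mathbb 1\{j\in S\}$. This can only lower $J$, and it keeps the value at $Q$. So $Q$ maximizes $\frac12\mathbb E_Q[y'B^\lambda y]+H(Q)+\Psi(\nu)$, where

$$\Psi(\nu)=h'\nu+\tfrac12\nu'(B-B^\lambda)\nu+\sum_jg(\nu_j-x_j)+\sum_{j\in S}r(\lambda_j)(x_j-\nu_j).$$

Entropy has infinite slope at the boundary, so $Q$ has full support. The first-order condition gives

$$Q(y)\propto\exp\big(\nabla\Psi(\nu)'y+\tfrac12y'B^\lambda y\big).\tag{3}$$

In particular, Lemma A.1(a) and (b) apply to $Q$, and $\Gamma$ has nonnegative entries.

For any $Q^+$ with mean $\nu^+$, optimality of $Q$ and (3) give

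$$\Psi(\nu^+)-\Psi(\nu)-\nabla\Psi(\nu)'(\nu^+-\nu)\le\mathbb{KL}(Q^+\Vert Q).$$

Take $Q^+\propto e^{\varepsilon b'y}Q$ and let $\varepsilon\to0$. With $\Delta=\Gamma b$, we obtain

$$\Delta'(B-B^\lambda)\Delta+\sum_lg''(\nu_l-x_l)\Delta_l^2\le b'\Delta.\tag{4}$$

**Step 2: a covariance bound.** Let $b$ be column $j$ of $B$, so that $c_j=\Delta_j$. Lemma A.1(b) gives $0\le4\Delta\le B^\lambda\Delta+b\le B\Delta+b$. The $(l,k)$ entry of $B-B^\lambda$ is at least $\lambda_l\beta_{lk}$. Therefore

$$\Delta'(B-B^\lambda)\Delta\ge\sum_l\lambda_l\Delta_l(B\Delta)_l\ge\sum_l\lambda_l\Delta_l^2-b'\Delta.$$

Put $q_l=\lambda_l+g''(\nu_l-x_l)$. Then (4) gives $\sum_lq_l\Delta_l^2\le2b'\Delta$, and Cauchy–Schwarz gives $b'\Delta\le2\sum_lb_l^2/q_l$. Since $b_j=0$, we also have $4c_j\le(B\Delta)_j=b'\Delta$. Hence

$$c_j\le\frac{LA}2\sum_l\frac{\beta_{jl}}{q_l}.\tag{5}$$

**Step 3: the condition for $\lambda$.** For every $l$,

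$$1/q_l\le1+|\nu_l-x_l|/\delta\qquad\text{and}\qquad q_l\ge(\delta+\lambda_l)/2.$$

If $\lambda_l=1$, then $1/q_l\le1$. If $\lambda_l<1$, the right derivative of $J$ in $\lambda_l$ is nonpositive, so

$$\frac{\delta v_l}{\delta+\lambda_l}\le\sum_k(1-\lambda_k)\beta_{lk}\Gamma_{lk}\le c_l.$$

For $l\in S$ this gives $1/q_l\le2c_l/(\delta v_l)$.

Set $w_l=\min\{v_l,\,c_l/v_l\}$ on $S$ and $w_l=0$ elsewhere. In every case, $1/q_l\le1+2(p_l+w_l)/\delta$. With $\gamma=LA/\delta$, inequality (5) becomes

$$c_j\le L^2A/2+\gamma(Bp)_j+\gamma(Bw)_j.\tag{6}$$

**Step 4: removing the shortfall.** Draw $y$ from $Q$. Independently for each $j$, set $y_j$ to one with probability $f_j=v_j/(1-\nu_j)$, and otherwise leave it unchanged. Note that $f_j\le C_0v_j$.

The new distribution has mean $\nu+v$ and off-diagonal covariances $(1-f_j)(1-f_l)\Gamma_{jl}$. Keeping $\lambda$ fixed, the terms of $J$ change as follows.

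- $\mathcal A_h$ rises by at least $v'Bp$, by Lemma A.1(c).
- The trace term falls by at most $\sum_jf_jc_j$.
- $I$ does not rise, by the data processing inequality.
- The final sum rises by at least $(3\delta\ell-\delta\ell)\mathbf1'v$.

Since $J$ cannot increase,

$$2\delta\ell\,\mathbf1'v+v'Bp\le C_0\sum_jv_jc_j.\tag{7}$$

**Step 5: $v=0$.** Let $\eta=\sqrt{\delta/C_0}$. Then

$$\gamma\le L/M,\qquad \gamma/\eta=L\sqrt{C_0}\,M^{-3/2},\qquad L^2A/\eta^2\le L^2C_0/M.$$

The middle equality is where the exponent $2/3$ enters. Choose $M$ so large that

$$L\gamma\le\eta/2,\qquad L^2A\le\eta^2,\qquad C_0(\gamma+2L\gamma^2/\eta^2)\le1.$$

Put $u_j=(w_j-\eta)_+$. Since $w\le\eta\mathbf1+u$, inequality (6) gives

$$c_j\le\eta^2+\gamma(Bp)_j+\gamma(Bu)_j.\tag{8}$$

If $u_j>0$, then $v_j>\eta$ and $c_j\ge w_j^2\ge\eta^2+\eta u_j$. So for every $j$,

$$\eta u_j\le(\gamma/\eta)\,v_j(Bp)_j+\gamma(Bu)_j.$$

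Summing over $j$ and using $L\gamma\le\eta/2$ gives $\mathbf1'u\le2\gamma\,v'Bp/\eta^2$.

Now multiply (8) by $C_0v_j$, sum over $j$, and use $v'Bu\le L\mathbf1'u$. We get

$$C_0\sum_jv_jc_j\le\delta\,\mathbf1'v+v'Bp.$$

Together with (7), this forces $v=0$.

**Step 6: return to the original game.** Because $v=0$ and $\Gamma$ has nonnegative entries, $J(Q,0)\ge J(Q,\lambda)$. So $(Q,0)$ is also a maximizer. By (3), $Q$ is then a Gibbs distribution with interaction matrix $B$ and fields $h_j+g'(\nu_j-x_j)\le h_j+5\delta\ell$. Lemma A.1(a) gives $\mu(h+5\delta\ell\mathbf1)\ge\nu\ge x$. $\square$

*Proof of Remark 3.1.* Take $g(z)=sz$, $r=0$, and $\lambda=0$. Then $P_{h+s\mathbf1}$ maximizes $J$ over $Q$. Lemma A.1(b) gives $c_j\le LA/(4-\bar L)$, and Step 4 gives $s\mathbf1'v\le C_0\sum_jv_jc_j$. So $v=0$ once $s>C_0LA/(4-\bar L)$. $\square$

### A.3 Proof of Theorem 3.2

Let $\rho=(\log N/N)^{1/4}$ and $\delta=\rho^3$, so that $N\rho^4=\log N$. Fix $M\ge2$, and take $N$ large enough that $M\delta\le\rho$. Suppose that

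$$\mathbf1'\mu\big(h+(M+1)\delta\mathbf1\big)<\mathbf1'x.\tag{9}$$

We derive a contradiction when $M$ exceeds a constant depending on $L$. No constant $C$ below depends on $M$. The finitely many smaller values of $N$ are covered by enlarging the constant in the theorem until $s_N=L$.

**Step 1: the means are close to $x$.** Let $S=\{j:\mu_j(h+\delta\mathbf1)<x_j\}$. Lemma A.2 gives $F(h)\le\mathcal A_h(x)+C\log N$. By the variational principle, convexity, and monotonicity,

$$\delta\sum_{j\in S}x_j-C\log N\le F(h+\delta\mathbf1_S)-F(h)\le\delta\sum_{j\in S}\mu_j(h+\delta\mathbf1).$$

Hence $\mathbf1'(x-\mu(h+\delta\mathbf1))_+\le CN\rho$. For $\delta\le a\le(M+1)\delta$, monotonicity and (9) now give $\|\mu(h+a\mathbf1)-x\|_1\le CN\rho$. Therefore

$$\big\|B\big(\mu(h+a\mathbf1)-x\big)\big\|_\infty\le C\rho.\tag{10}$$

**Step 2: concentration.** From here on, expectations and $\hat y$ refer to $P_{h+M\delta\mathbf1}$. Let $b$ be a column of $B$, and let $\vartheta=N\delta/L$, so that $0\le\vartheta b\le\delta\mathbf1$. Convexity of $F$, monotonicity, and (10) give

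$$\log\mathbb Ee^{\pm\vartheta b'(y-x)}\le\pm\vartheta\,b'\big(\mu(h+(M\pm1)\delta\mathbf1)-x\big)\le C\vartheta\rho.$$

Since $\vartheta\rho=(\log N)/L$, Markov's inequality and a union bound show that $\|B(y-x)\|_\infty\le C\rho$ with probability at least $1-N^{-2}$.

Put $\xi=\hat y-x$. As $\Lambda$ is Lipschitz and $M\delta\le\rho$,

$$\Pr(\|\xi\|_\infty>C\rho)\le N^{-2},\qquad\text{so}\qquad\mathbb E|\xi_j|^k\le C\rho^k\quad(1\le k\le4).\tag{11}$$

**Step 3: the cubic term.** Let $V(w)=\mathcal A_h(x)-\mathcal A_h(x+w)\ge0$. Its Hessian at zero is

$$K=\operatorname{diag}\big(1/(x_j(1-x_j))\big)-B,$$

which is positive semidefinite with norm at most $C$. Suppose the coordinates of $x+w$ stay in a fixed compact subinterval of $(0,1)$, as those of $\hat y$ do. Then Taylor's theorem gives

$$V(w)=\tfrac12w'Kw+T(w)+O(\|w\|_4^4),\qquad \frac{\partial V}{\partial w_j}=(Kw)_j+3a_jw_j^2+O(|w_j|^3),\tag{12}$$

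where $T(w)=\sum_ja_jw_j^3$ and $|a_j|\le C$.

We claim that

$$|T(w)|\le w'Kw+C\|w\|_4^4\qquad\text{for all }w\in\mathbb R^N.\tag{13}$$

If $\|w\|_\infty\le1/(2C_0)$, then $V(\pm w)\ge0$ gives (13) with $\frac12w'Kw$ in place of $w'Kw$. In general write $w=w^{(1)}+w^{(2)}$, where $w^{(2)}$ holds the coordinates above this threshold in absolute value. Both $|T(w^{(2)})|$ and $w^{(2)\prime}Kw^{(2)}$ are at most $C\|w\|_4^4$. Also $\frac12w^{(1)\prime}Kw^{(1)}\le w'Kw+w^{(2)\prime}Kw^{(2)}$. This proves (13).

Applying (13) to $4\xi$ and using (12), we get

$$V(\xi)\ge\tfrac14\xi'K\xi-C\|\xi\|_4^4.$$

Let $z=\mathbb E\xi=\mu(h+M\delta\mathbf1)-x$. By (9), $\mathbf1'z<0$. Lemma A.2 at the field $h+M\delta\mathbf1$, together with the variational principle, gives

$$\mathbb EV(\xi)\le M\delta\,\mathbf1'z+C\log N\le CN\rho^4.$$

Put $K_\rho=K+\rho^2\mathrm{Id}$, and let $\chi$ be the reciprocal of its smallest eigenvalue, so that $1/C\le\chi\le\rho^{-2}$. The last two displays and (11) yield

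$$\mathbb E\,\xi'K_\rho\xi\le CN\rho^4,\qquad \mathbb E\|\xi\|_4^4\le C\rho^2\,\mathbb E\|\xi\|_2^2+N^{-1}\le CN\chi\rho^6.\tag{14}$$

**Step 4: the response to a subsidy.** Let $\phi=K_\rho^{-1}\mathbf1$. The matrix $K_\rho$ is positive definite with nonpositive off-diagonal entries, so $\phi\ge0$. We claim that

$$N\chi/C\le\mathbf1'\phi\le N\chi,\qquad\|\phi\|_\infty\le C\chi.\tag{15}$$

The upper bound on $\mathbf1'\phi$ follows from the definition of $\chi$. The identity $(K_\rho)_{jj}\phi_j=1+(B\phi)_j$ then gives $1/C\le\phi_j\le1+L\chi$. This proves the last bound, and it proves the first when $\chi<1/2$.

If $\chi\ge1/2$, let $e\ge0$ be a unit eigenvector for the eigenvalue $1/\chi$, which exists by Perron–Frobenius. Since $(K_\rho)_{jj}\ge4$, we have $2e_j\le(Be)_j\le L\mathbf1'e/N$. Multiplying by $e_j$ and summing gives $(\mathbf1'e)^2\ge2N/L$. Hence $\mathbf1'\phi\ge\chi(\mathbf1'e)^2\ge2N\chi/L$.

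**Step 5: the bias.** By the definition of $\hat y$,

$$\nabla V(\xi)=M\delta\mathbf1+B(y-\hat y),$$

which has mean $M\delta\mathbf1$. So (11) and (12) give

$$(K_\rho z)_j\ge(M-C)\rho^3-3a_j\mathbb E\xi_j^2.$$

Multiply by $\phi_j$ and sum. With $R=\sum_ja_j\phi_j\xi_j^2$, this gives

$$\mathbf1'z\ge(M-C)\rho^3\,\mathbf1'\phi-3\,\mathbb E|R|.\tag{16}$$

For any $\sigma,\tau>0$,

$$6\sigma\tau^2R=T(\sigma\phi+\tau\xi)+T(\sigma\phi-\tau\xi)-2T(\sigma\phi).$$

Apply (13) to each term, and use (14), (15), and $\phi'K\phi\le\mathbf1'\phi$. We obtain

$$\sigma\tau^2\,\mathbb E|R|\le CN\big(\sigma^2\chi+\sigma^4\chi^4+\tau^2\rho^4+\tau^4\chi\rho^6\big).$$

Choose $\sigma=\chi^{-3/2}$ and $\tau^2=\chi^{-3/2}\rho^{-3}$. Because $\rho\le\chi^{-1/2}$, each term in the parentheses is at most $\chi^{-2}$. Therefore

$$\mathbb E|R|\le CN\chi\rho^3\le C\rho^3\,\mathbf1'\phi.$$

For $M$ large, (16) now gives $\mathbf1'z>0$, which contradicts (9). $\square$

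### A.4 Proof of Corollary 3.1

Each agent has at least $cN$ untreated neighbors with $m_{ij}\ge c$. By Hoeffding's (1963) inequality for sampling without replacement, at least $ck/2$ of them are drawn, except with probability $e^{-c^2k/2}$.

If this happens for every agent, each intercept rises by at least $\theta_4c^2k/(2N)\ge2s_N$, and no $\beta_{ij}$ falls. Lemma A.1(a) then gives $W(D^+,0)\ge W(\tilde D_{s_N},2s_N)$. Apply Theorem 3.3. $\square$

### A.5 Proofs of Propositions 4.1 and 4.2

In a village, put $Z=\sum_i(y_i-\frac12)$ and $u=s+(\gamma+k)/(n-1)$. The stationary distribution is proportional to

$$\exp\Big(uZ+\frac{\beta Z^2}{2(n-1)}\Big).$$

We have $\sum_{i\ne j}\nu_i\nu_j\le(n-1)\sum_i\nu_i^2$, with equality only for constant vectors. So a variational maximizer has all coordinates equal to $\frac12+q$, where $q$ maximizes

$$uq+\beta q^2/2+H(\tfrac12+q).$$

The limits used below are the classical ones for the Curie–Weiss model (Ellis and Newman, 1978).

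*Proof of Proposition 4.1.* For $\beta>4$ and $u=0$, the scalar problem has two maximizers $\pm q_\beta$, and $Z/n$ converges in law to the uniform distribution on them. At $u=\omega/(n-1)$ with $\omega\ne0$, tilting this limit gives

$$\mathbb EZ/n\to q_\beta\tanh(\omega q_\beta),\qquad\text{whereas}\qquad q\to q_\beta\operatorname{sign}(\omega).$$

Take a village of size $Kn$ with $\gamma=-2$, and a village of size $n$ with $\gamma=-1/2$. The variational gain from one treatment is $o(n)$ in the large village and $2q_\beta n+o(n)$ in the small one. So $\tilde D_0$ treats the small village, where the true gain is at most $n$.

The true gain in the large village is

$$Knq_\beta[\tanh(2q_\beta)-\tanh q_\beta]+o(n).$$

This exceeds $2n$ for a sufficiently large fixed integer $K$. $\square$

*Proof of Proposition 4.2.* For $\beta=4$,

$$2q^2+H(\tfrac12+q)=\log2-\tfrac43q^4-\cdots,$$

and all later coefficients are negative. Thus $q$ increases strictly in $u$, and $q=(3u/16)^{1/3}(1+o(1))$ as $u\to0$.

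At $u=0$, Stirling's formula and dominated convergence show that $Z/n^{3/4}$ converges, together with its moment generating function, to the density proportional to $e^{-4q^4/3}$. Hence at $u=\omega n^{-3/4}$,

$$\mathbb EZ=n^{3/4}\big(f(\omega)+o(1)\big),$$

locally uniformly in $\omega$. Here $f(\omega)$ is the mean of the limiting density after tilting by $e^{\omega q}$. It is smooth and odd, with $f'(0)>0$. Part (b) follows because $f(2c)<(3c/16)^{1/3}$ for small $c$.

For part (a), take villages of sizes $n$ and $2n$ with $\gamma=0$, and let $\kappa=\lfloor\varepsilon n^{1/4}\rfloor$. Let $|s|,|t|\le\varepsilon^2n^{-3/4}$. The variational rule uses its full capacity. If a share $a$ goes to the smaller village, then, uniformly in $a$,

$$\tilde W(D,t)-\tfrac N2=n^{3/4}\Big(\frac{3\varepsilon}{16}\Big)^{1/3}\Big[a^{1/3}+2^{2/3}(1-a)^{1/3}+O(\varepsilon^{1/3})+o(1)\Big],$$

$$W(D,s)-\tfrac N2=n^{3/4}\,\varepsilon f'(0)\Big[a+\sqrt2\,(1-a)+O(\varepsilon)+o(1)\Big].$$

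The leading part of the first bracket has its unique maximum at $a=1/3$. So for small $\varepsilon$ and large $n$, the rule $\tilde D_t$ has $a\ge1/4$.

Compare this with $a=0$ and no subsidy. By the second display, $\tilde D_t$ loses at least

$$n^{3/4}\,\varepsilon f'(0)\big[(\sqrt2-1)/4-O(\varepsilon)-o(1)\big].$$

This is of order $N^{3/4}$ for a small fixed $\varepsilon$. Finally, $cN^{1/4}$ extra treatments raise $u$ by at most $\varepsilon^2n^{-3/4}$ in each village when $c$ is small, so the same estimate covers them. $\square$
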